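# Three Subsamples Suffice: Normal Critical Values for Specification Tests with Many Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The specification test of Marcoux, Russell, and Wan (2023) splits the data into a few subsamples and bootstraps each of them. This paper asks whether the disagreement among the subsamples can replace the bootstrap, and how many subsamples this takes. The answer is three. After the average discrepancy between the subsamples and the full sample is subtracted from the max statistic, the one-sided standard normal critical value is valid at every level up to 10%. No adjustment is needed for the number of moments, their dependence, or the noise in the correction. With two subsamples the same statement is false at every such level. Both facts follow from a new sharp inequality for convex functions of Gaussian vectors. The resulting specification test controls size uniformly, needs one minimization and no resampling, and has the local power of the full-sample $t$-test when a single moment binds.

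*Keywords:* Gaussian Concentration, Moment Inequality, Sample Splitting, Specification Testing

## 1 Introduction

In a model with a continuum of moment inequalities, evaluating a max statistic at one parameter value is already an optimization problem. Bootstrapping it at every parameter value can be out of reach. Marcoux, Russell, and Wan (2023), henceforth MRW, put the cost at about 22,000 hours in a three-parameter game. Their split-sample multiple test (SSMT) therefore bootstraps at a single parameter value, and restores validity by dividing the data into subsamples. There are between two and six subsamples in their simulations, each resampled 999 times.

The subsamples differ from each other only by sampling noise, which is what the bootstrap is meant to measure. This suggests a question. *Do the subsamples already contain the critical value, and if so, how many are needed?* One would expect a small number to carry a price, in the way that a Student critical value with two degrees of freedom is 2.92 rather than 1.645.

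We show that no such inflation is needed, and make three contributions. First, we prove a sharp Gaussian inequality. For a convex 1-Lipschitz function $f$ of a standard Gaussian vector $G$, it is classical that $f(G)-E[f(G)]$ has an upper tail no heavier than the standard normal tail. We show that the same bound holds, beyond the point $\sqrt{2\log 2}\approx1.18$, when $E[f(G)]$ is replaced by an average of only three evaluations of $f$, taken at the contrasts among three subsamples.

Second, we show that three cannot be lowered to two. With two subsamples, the worst-case size in the Gaussian problem is strictly above $\alpha$, although it is at most $\sqrt2\alpha$.

Third, we turn the inequality into a specification test. Like the SSMT, the test needs neither a polynomial minorant nor differentiable moments. It solves four inner problems per parameter value, and it detects violations of order $n^{-1/2}$.

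### 1.1 Previous Literature

The closest work is Arlot, Blanchard, and Roquain (2010). Apart from a sign and a moment selection term, our correction is their $V$-fold resampling term. It descends from penalties in learning theory, such as the half-sample discrepancy of Bartlett, Boucheron, and Lugosi (2002). Write $z_{1-\alpha}$ for the standard normal quantile. For Gaussian data and $r$ subsamples, their Theorem 2.1 and Section 2.5.1 give the critical value

$$z_{1-\alpha/2}\left(1+\frac{1}{\sqrt{r-1}}\right). \tag{1.1}$$

They accordingly describe the number of folds as a trade-off between accuracy and computation, and note that they do not examine whether the deviation term can be improved. We replace (1.1) by $z_{1-\alpha}$, which is the smallest possible constant, for every $r\ge3$. With $r=3$ and $\alpha=0.05$, the critical value falls from 3.35 to 1.645. Maillard and Saumard (2026) give concentration bounds for resampled suprema without normality, with larger constants.

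Other methods also work with a fixed number of subsamples or resamples. Ibragimov and Müller (2010) and Lam (2022) treat asymptotically normal estimators and use Student critical values. Monte Carlo tests apply to general statistics and can be optimized over a nuisance parameter (Dufour, 2006). They need at least $1/\alpha-1$ draws, and with a fixed number of draws they do not recover the precision of the normal test (see Paul and Kuchibhotla, 2026). Selecting a moment on one part of the data and testing it on the rest, as in Cox (1975), gives normal critical values but leaves only part of the sample for the test. Zero-sum Gaussian perturbations like ours are used for variance reduction in cross-validation by Liu, Panigrahi, and Soloff (2024).

Within the moment inequality literature, our test is a by-product test in the sense of Bugni, Canay, and Shi (2015). The instrument functions come from Andrews and Shi (2013, 2017), and the moment selection term adapts Andrews and Soares (2010). Chernozhukov, Chetverikov, and Kato (2019) provide an analytic critical value that ignores the dependence among moments, and bootstrap critical values that account for it. Ours accounts for it without a bootstrap.

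The proof combines the inequalities of Ehrhard, Santaló, and Brascamp and Lieb. Representing $f(G)$ as a convex function of one normal variable follows Kwapień (1994) and Paouris and Valettas (2018). That the Santaló inequality improves exponential moment bounds under centering is known from Artstein-Avidan, Klartag, and Milman (2004) and Fathi (2018). The new step is the passage from such bounds to an exact normal tail.

### 1.2 Roadmap

Section 2 describes the test and the reason it works. Section 3 states the assumptions and results, compares the test with other methods, and discusses computation. Section 4 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

## 2 Overview and Examples

We use the environment of MRW. Let $W_i\sim P\in\mathcal P$, and let $X_i$ be a subvector of $W_i$. The null class $\mathcal P_0$ consists of those $P$ for which some $\theta\in\Theta$ satisfies

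$$E_P[m(W_i,\theta,\tau)\mid X_i]\le0\quad\text{a.s., for all }\tau\in\mathcal T. \tag{2.1}$$

Let $\mathcal G_n\subset\mathcal G$ be a set of nonnegative instrument functions. Write $u=(\tau,g)\in\mathcal U_n:=\mathcal T\times\mathcal G_n$ and $m(W_i,\theta,u):=m(W_i,\theta,\tau)g(X_i)$. With sample mean $\bar m_n$ and positive weights $\hat\varsigma_n$, the profiled statistic is

$$T_n(\theta):=\sup_{u\in\mathcal U_n}Y_n(\theta,u),\qquad Y_n(\theta,u):=\frac{\sqrt n\,\bar m_n(\theta,u)}{\hat\varsigma_n(\theta,u)}.$$

Fix an integer $r$, and suppose that it divides $n$. Otherwise drop at most $r-1$ observations. The test is as follows.

**Step 1:** Divide the sample, independently of the data, into $r$ disjoint subsamples of size $n/r$. Let $\bar m^{(j)}$ be the mean in subsample $j$, and set

$$U_n^{(j)}(\theta,u):=\sqrt{\frac n{r-1}}\;\frac{\bar m^{(j)}(\theta,u)-\bar m_n(\theta,u)}{\hat\varsigma_n(\theta,u)}.$$

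**Step 2:** For a sequence $\lambda_n\ge0$ tending to zero, define the discrepancy

$$D_n(\theta):=\frac1r\sum_{j=1}^r\sup_{u\in\mathcal U_n}\Big\{U_n^{(j)}(\theta,u)+\lambda_n\big(Y_n(\theta,u)-T_n(\theta)\big)\Big\}.$$

**Step 3:** Reject if

$$S_n:=\inf_{\theta\in\Theta}\{T_n(\theta)-D_n(\theta)\}>z_{1-\alpha}. \tag{2.2}$$

The term in $\lambda_n$ discounts slack moments, and $\lambda_n=0$ is allowed. Since $\sum_jU_n^{(j)}=0$, we always have $D_n(\theta)\ge0$.

Because $r$ is fixed, $D_n(\theta)$ remains random in large samples. Two examples suggest why its noise need not raise the critical value.

**Example 1.** *Suppose there is one studentized moment, and it binds at $\theta$. Then $T_n(\theta)$ is asymptotically standard normal, so there is no room for extra noise. But the contrasts sum to zero, so $D_n(\theta)=0$ exactly.*

**Example 2.** *Suppose that at $\theta$ the moments are $\tau^\top W_i$, with $\tau$ in the unit ball as in support function models. Let $W_i\sim N(0,I_d)$, $\hat\varsigma_n=1$, and $\lambda_n=0$. Both $T_n(\theta)$ and $D_n(\theta)$ are close to $\sqrt d$. As $d\to\infty$, their difference converges to a centered normal variable with variance*

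$$\frac12+\frac1{2(r-1)}.$$

*The correction is now noisy, but the variance of $T_n(\theta)$ has fallen to $1/2$.*

In both examples the correction is noisy only to the extent that the statistic is more concentrated than a single moment. We show that this balance holds for every configuration of moments, and that it holds for tail probabilities. At $r=2$ both examples give a standard normal limit. A perturbation of a combination of the two then breaks the normal bound.

## 3 Methodology

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, $\bar\Phi:=1-\Phi$, and $Z\sim N(0,1)$.

### 3.1 Main Assumptions

**Assumption 3.1.** *There are weights $\varsigma_P(\theta,u)>0$ such that:*

*(i) $W_1,\dots,W_n$ are i.i.d. under $P\in\mathcal P$.*

*(ii) $\mathrm{Var}_P(m(W_i,\theta,u))\le\varsigma_P^2(\theta,u)$ for all $(\theta,u)$.*

*(iii) $|m(w,\theta,u)|/\varsigma_P(\theta,u)\le M(w)$, where $M\ge1$ and $\sup_{P\in\mathcal P}E_P[M^{2+\delta}]<\infty$ for some $\delta\in(0,1]$.*

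*(iv) $e_n:=\sup_{\theta,u}|\varsigma_P(\theta,u)/\hat\varsigma_n(\theta,u)-1|$ tends to zero in probability, uniformly over $\mathcal P$.*

Part (ii) is the only part not imposed by MRW. It fixes the scale on which $z_{1-\alpha}$ is read. It holds when the weights estimate the standard deviations truncated from below, or an upper bound on them that depends only on $\theta$.

Let $\mathcal M_P$ be the class of functions $m(\cdot,\theta,u)/\varsigma_P(\theta,u)$, indexed by $\Theta\times\mathcal T\times\mathcal G$. Define

$$J(x):=\int_0^x\sup_{P\in\mathcal P}\sup_Q\sqrt{1+\log N\big(y\|M\|_{Q,2},\mathcal M_P,L_2(Q)\big)}\,dy,$$

where $N$ is the covering number and $Q$ ranges over finitely supported distributions.

**Assumption 3.2.** *One of the following holds.*

*(a) Each $\mathcal M_P$ is pointwise measurable, and $J(1)<\infty$.*

*(b) The model may change with $n$, with Assumption 3.1(iii) holding uniformly in $n$. The set $\mathcal U_n$ has $K_n$ elements, $(\log 2K_n)^{4+3\delta}=o(n^\delta)$, and $(e_n+\lambda_n)\sqrt{\log 2K_n}\to0$ in probability, uniformly over $\mathcal P$.*

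Case (a) is the setting of MRW, with one entropy bound for all $P$. It covers VC-type moment functions with weights bounded away from zero. Case (b) allows far more moments than observations and has no entropy condition.

### 3.2 The Testing Procedure and Size Control

We begin with the Gaussian version of the problem. Let $Z_1,\dots,Z_r$ be independent $N(0,I_d)$ vectors with average $\bar Z$, and put

$$G:=\sqrt r\,\bar Z,\qquad U_j:=\sqrt{\frac r{r-1}}\,(Z_j-\bar Z).$$

Each of these vectors is standard normal, $G$ is independent of $(U_1,\dots,U_r)$, and $\sum_jU_j=0$. Define

$$p_r(t):=\sup_{d,f}\ \Pr\left(f(G)-\frac1r\sum_{j=1}^rf(U_j)>t\right),$$

where the supremum runs over all dimensions $d$ and all convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$. Let $t_0:=\sqrt{2\log2}$, so that $\bar\Phi(t_0)\approx0.1195$.

**Theorem 3.1.** *Let $t\ge t_0$.*

*(i) If $r\ge3$, then $p_r(t)=\bar\Phi(t)$.*

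*(ii) If $r=2$, then $\bar\Phi(t)<p_2(t)\le\sqrt2\,\bar\Phi(t)$. The value $\bar\Phi(t)$ is already exceeded by a function $f(x)=\max_{k\le K}\langle a_k,x\rangle$ with unit vectors $a_k$.*

This is the main result. Because it does not involve the dimension, it carries over to both cases of Assumption 3.2.

**Theorem 3.2.** *Let $\alpha\in(0,0.1]$.*

*(i) If $r\ge3$ and Assumptions 3.1 and 3.2 hold, then*

$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_0}\Pr\nolimits_P(S_n>z_{1-\alpha})\le\alpha.$$

*(ii) If $r=2$, there is a model with finitely many unit-variance Gaussian moments that satisfies both assumptions, and a fixed $P\in\mathcal P_0$, for which $\liminf_n\Pr_P(S_n>z_{1-\alpha})>\alpha$.*

**Remark 3.1.** *Part (i) needs neither a compact set of covariance kernels nor an infinitesimal uniformity factor. With finitely many Gaussian moments, known weights, and $\lambda_n=0$, Theorem 3.1 gives level $\alpha$ at every sample size.*

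**Remark 3.2.** *The counterexample for $r=2$ is perturbative, and the over-rejection it exhibits is very small. It shows that three is the exact threshold for the statistic (2.2). We do not determine the value of $p_2(t)$.*

### 3.3 Power Results

Let $\mu_P(\theta,u):=E_P[m(W_i,\theta,u)]/\varsigma_P(\theta,u)$, and measure misspecification by

$$\Delta_n(P):=\inf_{\theta\in\Theta}\sup_{u\in\mathcal U_n}\mu_P(\theta,u).$$

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2(a) hold. There is a constant $C$ such that, for all $n$ and all $P\in\mathcal P$ with $\Delta_n(P)>0$,*

$$\Pr\nolimits_P(S_n\le z_{1-\alpha})\le\frac C{\sqrt n\,\Delta_n(P)}+\Pr\nolimits_P(e_n>1/2).$$

Power therefore tends to one whenever $\sqrt n\,\Delta_n(P_n)\to\infty$. The next result gives the exact local power when only one moment binds in the limit. Let $d_P$ be the $L_2(P)$ distance between the elements of $\mathcal M_P$ with the given indices.

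**Assumption 3.3.** *The sequence $P_n\in\mathcal P$ satisfies $\sqrt n\,\Delta_n(P_n)\to\gamma\in\mathbb R$, and there are indices $(\theta_n^*,u_n^*)$ such that:*

*(i) $\mathrm{Var}_{P_n}(m(W_i,\theta_n^*,u_n^*))/\varsigma^2_{P_n}(\theta_n^*,u_n^*)\to1$.*

*(ii) For each $\rho>0$ there is $\kappa>0$ such that, for all large $n$, the conditions $\sup_{u'\in\mathcal U_n}\mu_{P_n}(\theta,u')\le\kappa$ and $\mu_{P_n}(\theta,u)\ge-\kappa$ imply $d_{P_n}((\theta,u),(\theta_n^*,u_n^*))<\rho$.*

The researcher need not know which moment binds, and there may be a continuum of others.

**Theorem 3.4.** *Suppose Assumptions 3.1, 3.2(a) and 3.3 hold, and $\sqrt n\,\lambda_n\to\infty$. Then $S_n$ converges in distribution to $N(\gamma,1)$, so that*

$$\Pr\nolimits_{P_n}(S_n>z_{1-\alpha})\to\Phi(\gamma-z_{1-\alpha}).$$

This is the local power of the full-sample one-sided $t$-test for a single moment violated by $\gamma/\sqrt n$ standard deviations. Null sequences with $\gamma=0$ show that the critical value cannot be lowered.

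### 3.4 Power Comparisons with Previous Methods

The SSMT uses subsamples of size $q_n=o(n)$. By Theorem 3.3 of MRW, its limiting power is at most $\alpha$ against violations of order $n^{-1/2}$. In Example 1 with $\gamma=2.5$ and $\alpha=0.05$, the limiting powers are as follows.

| Procedure | Limiting power |
|---|---|
| SSMT | at most 0.05 |
| Three subsamples, critical value (1.1) | 0.20 |
| Three subsamples, test (2.2) | 0.80 |
| Full-sample $t$-test | 0.80 |

When several moments bind, (2.2) is generally conservative, and a fully bootstrapped test can be more powerful. The gap in critical values does not grow with the number of moments. In the Gaussian problem at a fixed $\theta$, let $c_{1-\alpha}$ be the exact quantile of $f(G)$. Our critical value for $f(G)$ has mean $E[f(G)]+z_{1-\alpha}$. The representation in Step 3 of the proof of Lemma B.1 gives, for $\alpha\le0.1$,

$$E[f(G)]\le c_{1-\alpha}+E(Z-z_{1-\alpha})_+\le c_{1-\alpha}+0.05.$$

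### 3.5 Computational Details

With $r=3$, each evaluation of the criterion in (2.2) requires four suprema over $u$. One is $T_n(\theta)$, and the other three are of the same type as a bootstrap statistic. By the accounting in Section 4.1 of MRW, the 22,045 hours needed for bootstrap critical values on their grid become about 66 hours. The grid can also be replaced by a global optimizer. If it visits $I$ points, our test solves $4I$ inner problems, while the SSMT with three subsamples and 999 draws solves about $I+3000$. These are operation counts, and we report no simulations.

The correction must be inside the infimum. It cannot be evaluated only at the minimizer $\hat\theta_n$ of $T_n$. To see this, let $\Theta=\{0,1\}$, with $K$ unit-variance Gaussian moments. At $\theta=0$ let them be independent with mean zero, and at $\theta=1$ identical with mean $\sqrt{(\log K)/n}$. The null holds. As $K\to\infty$, $T_n(0)\approx\sqrt{2\log K}$ and $T_n(1)\approx\sqrt{\log K}$, so $\hat\theta_n=1$ with probability tending to one. Since $D_n(1)=0$, the plug-in statistic $T_n(\hat\theta_n)-D_n(\hat\theta_n)$ diverges.

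## 4 Conclusion

Three subsamples are enough to calibrate a max statistic with the ordinary normal critical value, whatever the number of moments and their dependence. Two are not. The resulting specification test needs no bootstrap and loses no local power when a single moment binds. We have not determined whether Theorem 3.1(i) extends to $0\le t<t_0$, which corresponds to levels above about 12%.

## A Proofs of the Main Results

### A.1 Preliminaries

We use four published results.

**(F1)** (Ehrhard, 1983; Borell, 1975.) For $A\subset\mathbb R^d$ let $\iota(A):=\Phi^{-1}(\Pr(G\in A))$. If $A,B$ are convex with positive measure and $s\in(0,1)$, then $\iota(sA+(1-s)B)\ge s\iota(A)+(1-s)\iota(B)$. If $A_s$ is the closed $s$-neighborhood of a Borel set $A$, then $\iota(A_s)\ge\iota(A)+s$.

**(F2)** (Lehec, 2009, Theorem 2.) Let $F,H\ge0$ be Borel functions on $\mathbb R^d$ with $F(x)H(y)\le e^{-\langle x,y\rangle}$ for all $x,y$. If $F$ has barycenter zero, then $\int F\int H\le(2\pi)^d$.

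**(F3)** (The Gaussian Brascamp–Lieb inequality; Chen, Dafnis, and Paouris, 2015, Theorem 1.) Let $U_1,\dots,U_r$ be jointly Gaussian, each $N(0,I_d)$, with joint covariance matrix at most $pI_{rd}$. For measurable $k\ge0$, we have $E\prod_jk(U_j)\le(E[k(G)^p])^{r/p}$.

**(F4)** (Chernozhukov, Chetverikov, and Kato, 2014, Theorem 5.2.) Let $\mathcal F$ be pointwise measurable, with envelope $F\in L_2(P)$ and uniform entropy integral $J_{\mathcal F}$. Suppose $\sup_{f\in\mathcal F}\|f\|_{P,2}\le x\|F\|_{P,2}$ for some $x\in(0,1]$. Then the empirical process $\mathbb G_n$ satisfies, for a universal constant $C$,

$$E\|\mathbb G_n\|_{\mathcal F}\le C\left\{J_{\mathcal F}(x)\|F\|_{P,2}+\frac{\|\max_{i\le n}F(W_i)\|_2\,J_{\mathcal F}^2(x)}{x^2\sqrt n}\right\}.$$

For $\beta>0$ define

$$\omega_\beta(z):=\max_{0\le p\le1}\Big\{pz+\frac\beta2\min(p^2,1-p^2)\Big\}.$$

The maximand is convex in $p$ on $[0,1/\sqrt2]$ and concave on $[1/\sqrt2,1]$. Hence

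$$\omega_\beta(z)=\begin{cases}0,&z\le-\beta/\sqrt8,\\ z/\sqrt2+\beta/4,&-\beta/\sqrt8\le z\le\beta/\sqrt2,\\ (z^2+\beta^2)/(2\beta),&\beta/\sqrt2\le z\le\beta,\\ z,&z\ge\beta.\end{cases} \tag{A.1}$$

On $[-\beta/\sqrt8,\infty)$, the function $\omega_\beta$ increases strictly from $0$ to $\infty$, and the maximum is attained at some $p\ge1/\sqrt2$.

For the asymptotic results, define the following functions of $(\theta,u)$:

$$h:=\sqrt n\,\mu_P,\qquad v:=\frac{\sqrt n(\bar m_n-E_P[m])}{\varsigma_P},\qquad w^{(j)}:=\sqrt{\frac n{r-1}}\,\frac{\bar m^{(j)}-\bar m_n}{\varsigma_P}.$$

With $R:=\varsigma_P/\hat\varsigma_n$, we have $Y_n=R(h+v)$, $U_n^{(j)}=Rw^{(j)}$, and $|R-1|\le e_n$. Put

$$N_n(\theta):=\sup_u|v(\theta,u)|+\max_j\sup_u|w^{(j)}(\theta,u)|,\qquad N_n:=\sup_\theta N_n(\theta).$$

Let $\Omega_n(\rho)$ be the sum, over the processes $v,w^{(1)},\dots,w^{(r)}$, of their largest increments between indices at $d_P$-distance less than $\rho$. Probabilities and expectations are outer ones where necessary. Constants $C$ may depend on $r$ and on the constants in the assumptions.

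### A.2 Proofs

*Proof of Theorem 3.1(i).* A linear $f$ with unit gradient gives $p_r(t)\ge\bar\Phi(t)$.

For the converse, let $V:=r^{-1}\sum_jf(U_j)$. Apply Lemma B.1 with $\beta=t$, and set $\Xi:=V+L$. Since $r-1\ge2$, Jensen's inequality and Lemma B.1(ii) give $E[e^{-2t\Xi}]\le1$. Let $Z$ be independent of $\Xi$. Because $G$ is independent of $V$, Lemmas B.1(i) and B.2 give

$$\Pr(f(G)-V>t)\le\Pr(\omega_t(Z)>t+\Xi)\le\bar\Phi(t)+\frac{\varphi(t)}{2t}\big(E[e^{-2t\Xi}]-1\big)\le\bar\Phi(t).\qquad\blacksquare$$

*Proof of Theorem 3.1(ii).* **Step 1: the upper bound.** Let $\eta:=\varphi/\bar\Phi$ be the normal hazard rate. It increases from $0$ to $\infty$, and $\eta(z)-z$ is positive and decreasing. Take $\beta=\eta(t)$. We claim that

$$\Pr(\omega_\beta(Z)>x)\le\sqrt2\,\bar\Phi(t)\,e^{\beta(t-x)}\quad\text{for all }x\in\mathbb R. \tag{A.2}$$

The function $\sqrt2\,\bar\Phi(t)e^{t\eta(t)}$ has logarithmic derivative $t\eta'(t)>0$ and exceeds $1.2$ at $t_0$. This proves (A.2) for $x<0$.

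For $b>0$ let $\Lambda(b):=\sup_z\bar\Phi(z)e^{bz-b^2/2}$. The supremum is attained where $\eta(z)=b$, and there $b\Lambda(b)=\varphi(\eta(z)-z)$. Hence $b\Lambda(b)$ is increasing. If $x\ge0$, write $x=\omega_\beta(z)=pz+\beta(1-p^2)/2$ with $z\ge-\beta/\sqrt8$ and $p\in[1/\sqrt2,1]$. The left side of (A.2) is $\bar\Phi(z)$, and

$$\bar\Phi(z)e^{\beta x}\le e^{\beta^2/2}\Lambda(p\beta)\le\sqrt2\,e^{\beta^2/2}\Lambda(\beta)=\sqrt2\,\bar\Phi(t)e^{\beta t}.$$

This proves (A.2). Now apply Lemma B.1 with $r=2$, put $x=t+V+L$ in (A.2), and take expectations.

**Step 2: a limiting example.** Let $x,x'\sim N(0,1)$ and $y,y'\sim N(0,1/2)$ be independent. For a point $(x,y)$ put $s=(x+y)/\sqrt2$ and $\ell=(x-y)/\sqrt2$. For $c\in\mathbb R$ and $\varepsilon\in[0,1/2]$ define

$$\psi_\varepsilon(x,y):=\max\Big\{s,\ \sqrt{1-\varepsilon^2}\,s+\varepsilon(\ell-c)\Big\}.$$

Let the subscripts $0,1,2$ denote evaluation at $(x,y)$, $(x',y')$ and $(-x',y')$. For a function $a$ of a point, write $\mathsf D[a]:=a_0-(a_1+a_2)/2$. We will choose $c$ and $\varepsilon$ so that

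$$\Pr(\mathsf D[\psi_\varepsilon]>t)>\bar\Phi(t). \tag{A.3}$$

Put $S:=\mathsf D[s]=s_0-y'/\sqrt2$, which is standard normal. For $i=0,1,2$,

$$\mathrm{Var}(\ell_i)=\tfrac34,\qquad\mathrm{Cov}(\ell_i,S)=\mathrm{Cov}(\ell_i,s_i)=\tfrac14.$$

In particular, the three pairs $(\ell_i,S)$ have the same law. Also $\mathrm{Cov}(s_0,S)=3/4$, while $\mathrm{Cov}(s_1,S)=\mathrm{Cov}(s_2,S)=-1/4$.

**Step 3: expansion in $\varepsilon$.** Let $V_\varepsilon:=(\psi_{\varepsilon,1}+\psi_{\varepsilon,2})/2$. The event in (A.3) is $\{S>t+R_\varepsilon\}$, where

$$R_\varepsilon:=\min\left\{t+V_\varepsilon,\ \frac{t+V_\varepsilon-\varepsilon(\ell_0-c)}{\sqrt{1-\varepsilon^2}}\right\}-t-V_0$$

is a function of $(\ell_0,x',y')$. Almost surely, $R_\varepsilon=-\varepsilon A+\varepsilon^2B/2+o(\varepsilon^2)$, with

$$A:=\mathsf D[(\ell-c)_+],\qquad B:=(t+V_0)1\{\ell_0>c\}-\tfrac12\sum_{i=1}^2s_i1\{\ell_i>c\}.$$

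For fixed $t$ and $c$, we also have $|R_\varepsilon+\varepsilon A|\le C\varepsilon^2(1+|\ell_0|+|x'|+|y'|)$. Given $(\ell_0,x',y')$, the variable $S$ is normal with variance $2/3$. Denote its conditional density by $\pi$. Taylor's formula and dominated convergence give

$$\Pr(\mathsf D[\psi_\varepsilon]>t)=\bar\Phi(t)+\varepsilon E[\pi(t)A]-\frac{\varepsilon^2}2\Big(E[\pi(t)B]+E[\pi'(t)A^2]\Big)+o(\varepsilon^2).$$

We evaluate the three expectations. First, $E[\pi(t)A]=\varphi(t)E[A\mid S=t]=0$, because the pairs $(\ell_i,S)$ have the same law. Second,

$$E[\pi'(t)A^2]=\frac d{dt}\big\{\varphi(t)E[A^2\mid S=t]\big\}.$$

Third, $B=\mathsf D[s1\{\ell>c\}]$ on $\{S=t\}$. For a smooth compactly supported function $k$, Gaussian integration by parts gives

$$E\big[\mathsf D[s1\{\ell>c\}]\,k(S)\big]=E[1\{\ell_0>c\}k'(S)].$$

Here the terms from differentiating in $\ell_i$ cancel, and the coefficient of the remaining term is $3/4+1/4$. It follows that

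$$E[\pi(t)B]=-\frac d{dt}\big\{\varphi(t)\Pr(\ell_0>c\mid S=t)\big\}.$$

Write $\ell_i=S/4+\xi_i$. The vector $\xi$ is independent of $S$, and each $\xi_i\sim N(0,11/16)$. Define the continuously differentiable function

$$\Gamma(b):=\Pr(b+\xi_0>0)-E\Big[\big((b+\xi_0)_+-\tfrac12(b+\xi_1)_+-\tfrac12(b+\xi_2)_+\big)^2\Big].$$

With $b=t/4-c$, the expansion becomes

$$\Pr(\mathsf D[\psi_\varepsilon]>t)=\bar\Phi(t)+\frac{\varepsilon^2\varphi(t)}8\big(\Gamma'(b)-4t\,\Gamma(b)\big)+o(\varepsilon^2).$$

The expectation in $\Gamma(b)$ is at most $2E[(b+\xi_0)_+^2]$, which is $o(\Pr(b+\xi_0>0))$ as $b\to-\infty$. Thus $e^{-4tb}\Gamma(b)$ is positive for all sufficiently negative $b$, and it tends to zero as $b\to-\infty$. Its derivative is therefore positive at some $b$. The corresponding $c$ and a small $\varepsilon>0$ give (A.3).

**Step 4: realizing the example.** We approximate three times. Each time the statistic converges in distribution, so the strict inequality (A.3) is eventually preserved, by the portmanteau theorem.

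First, on $\mathbb R^{1+d}$ let $f_d(x,\zeta):=\psi_\varepsilon(x,|\zeta|-\sqrt d)$. Both affine pieces of $\psi_\varepsilon$ have unit gradient and a positive coefficient on $y$. So $f_d$ is a countable supremum of affine functions with unit gradients. For $r=2$ we have $U_2=-U_1$, and $|\zeta|-\sqrt d$ converges in distribution to $N(0,1/2)$ for standard normal $\zeta$. Hence the statistic for $f_d$ converges in distribution to $\mathsf D[\psi_\varepsilon]$.

Second, approximate $f_d$ pointwise by a finite maximum $\max_k\{\langle a_k,\cdot\rangle+b_k\}$ with $|a_k|=1$. Adding a constant does not change the statistic, so we may take $b_k\ge0$.

Third, add $N$ coordinates $\zeta'_1,\dots,\zeta'_N$, and replace this function by

$$\max_{k}\max_{i\le N}\left\{\sqrt{1-\frac{b_k^2}{2\log N}}\,\langle a_k,\cdot\rangle+\frac{b_k\zeta'_i}{\sqrt{2\log N}}\right\}.$$

This is a maximum of linear forms with unit norm. The statistic converges as $N\to\infty$, because $\max_{i\le N}\zeta_i'/\sqrt{2\log N}\to1$ in probability. ∎

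*Proof of Theorem 3.2.* (i) Fix $P\in\mathcal P_0$ and $\theta_0$ satisfying (2.1). Evaluate all processes at $\theta_0$, so that $h\le0$. When $e_n\le1/2$,

$$Y_n\le\frac h2+v+e_nN_n(\theta_0),\qquad Y_n\ge\frac32\big(h-N_n(\theta_0)\big),\qquad T_n(\theta_0)\le\frac32N_n(\theta_0).$$

If also $\lambda_n\le1/3$, then $\lambda_n(Y_n-T_n(\theta_0))\ge h/2-3\lambda_nN_n(\theta_0)$. With $F(x):=\sup_u\{x(u)+h(u)/2\}$, we obtain

$$S_n\le F(v)-\frac1r\sum_jF(w^{(j)})+(2e_n+3\lambda_n)N_n(\theta_0). \tag{A.4}$$

By Lemma B.4, the last term tends to zero in probability, uniformly over $\mathcal P_0$, in both cases of Assumption 3.2. Since $z_{1-\alpha}>t_0$, we can fix $\varepsilon\in(0,1]$ with $z_{1-\alpha}-5\varepsilon\ge t_0$.

In case (b), Lemma B.3 applies directly to (A.4), and its error term vanishes. The limiting size is at most $\bar\Phi(z_{1-\alpha}-4\varepsilon)$.

In case (a), fix $\rho>0$. By Lemma B.4, we can partition $\mathcal U_n$ into at most $K(\rho)$ cells of $d_P$-diameter less than $\rho$ at $\theta_0$. Choose $u_k$ in cell $k$, and let $b_k$ be the supremum of $h/2$ over that cell. Replacing $F(x)$ by $\max_k\{x(u_k)+b_k\}$ changes the right side of (A.4) by at most $\Omega_n(\rho)$. Lemma B.3 and Markov's inequality bound the limiting size by

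$$\bar\Phi(z_{1-\alpha}-5\varepsilon)+\varepsilon^{-1}\limsup_n\sup_PE_P[\Omega_n(\rho)].$$

The second term vanishes as $\rho\to0$, by Lemma B.4. In both cases, let $\varepsilon\to0$.

(ii) Take the vectors $a_k$ from Theorem 3.1(ii) with $t=z_{1-\alpha}$. Let $\Theta$ be a singleton, $W_i\sim N(0,I_d)$, and let the moments be $\langle a_k,W_i\rangle$, with unit weights and a constant instrument. The null holds. The term in $\lambda_n$ is $o_P(1)$, and without it $S_n$ has exactly the law in Theorem 3.1(ii). The portmanteau theorem gives the claim. ∎

*Proof of Theorem 3.3.* When $e_n\le1/2$, every $\theta$ satisfies $T_n(\theta)\ge\frac12\sqrt n\,\Delta_n(P)-\frac32N_n$ and $D_n(\theta)\le\frac32N_n$. Non-rejection then implies $2z_{1-\alpha}+6N_n\ge\sqrt n\,\Delta_n(P)$. Apply Markov's inequality and Lemma B.4. ∎

*Proof of Theorem 3.4.* Let $H(\theta):=\sup_uh(\theta,u)$, $H^*:=\inf_\theta H(\theta)$, and $v^*:=v(\theta_n^*,u_n^*)$. By assumption $H^*\to\gamma$. Fix $\rho>0$, take $\kappa$ from Assumption 3.3, and work on the event $e_n\le1/2$.

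If $H(\theta)>\kappa\sqrt n$, then $T_n(\theta)-D_n(\theta)\ge\kappa\sqrt n/2-3N_n$, which diverges.

Now consider the remaining $\theta$, and call $u$ *active* if $h(\theta,u)\ge-\kappa\sqrt n$. Since $H(\theta)\ge H^*$, the near-maximizers of $h(\theta,\cdot)$ are active for large $n$. The map $x\mapsto x-e_n|x|$ is increasing, so

$$T_n(\theta)\ge H^*+v^*-\Omega_n(\rho)-e_n(|H^*|+N_n). \tag{A.5}$$

For inactive $u$, we have $Y_n(\theta,u)\le-\kappa\sqrt n/2+\frac32N_n$. Each supremum in $D_n(\theta)$ is at least $-\frac32N_n$, and $\sqrt n\,\lambda_n\to\infty$. So with probability tending to one, inactive indices affect neither $T_n(\theta)$ nor $D_n(\theta)$ for any of these $\theta$. On that event, using $\sum_jw^{(j)}(\theta_n^*,u_n^*)=0$,

$$0\le D_n(\theta)\le\Omega_n(\rho)+e_nN_n,$$

$$T_n(\theta)\le H(\theta)+v^*+\Omega_n(\rho)+e_n(|H(\theta)|+N_n).$$

Let $H(\theta)$ approach $H^*$ in the last line, and combine with (A.5). This gives $|S_n-H^*-v^*|\le2\Omega_n(\rho)+o_{P_n}(1)$. Since $\rho$ is arbitrary, Lemma B.4 yields $S_n=\gamma+v^*+o_{P_n}(1)$. Finally, $v^*$ is asymptotically standard normal by Lyapunov's theorem. ∎

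## B Additional Results

The first lemma formalizes the balance seen in Examples 1 and 2. One constant controls both the upper tail of the statistic and the lower tail of the correction.

**Lemma B.1.** *Let $f$ be convex and 1-Lipschitz, $r\ge2$, $\beta>0$, and $V:=r^{-1}\sum_jf(U_j)$. There is a constant $L$ such that:*

*(i) $f(G)+L$ is stochastically dominated by $\omega_\beta(Z)$.*

*(ii) $E[e^{-(r-1)\beta(V+L)}]\le1$.*

*Proof.* The map $a\mapsto E[e^{-\beta f(G)+\langle a,G\rangle}]$ is smooth and diverges as $|a|\to\infty$. Let $a$ be its minimizer, and write the minimum as $e^{\beta L}$. Comparing with $a=0$ gives

$$E[e^{-\beta f(G)}]\ge e^{\beta L}. \tag{B.1}$$

**Step 1.** The joint covariance matrix of $(U_1,\dots,U_r)$ is $r/(r-1)$ times an orthogonal projection. Apply (F3) with $p=r/(r-1)$ and $k(x)=\exp\{(-\beta f(x)+\langle a,x\rangle)/p\}$. The linear terms cancel because $\sum_jU_j=0$. The result is $E[e^{-(r-1)\beta V}]\le e^{(r-1)\beta L}$, which is (ii).

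**Step 2.** Define

$$F(x):=e^{-\beta f(x)+\langle a,x\rangle-|x|^2/2},\qquad H(y):=e^{\beta f(y+a)-|y+a|^2/2-\beta^2/2}.$$

The first-order condition for $a$ says that $F$ has barycenter zero. The Lipschitz property gives

$$\beta\big(f(y+a)-f(x)\big)-\beta^2/2\le|y+a-x|^2/2.$$

Expanding the square shows that $F(x)H(y)\le e^{-\langle x,y\rangle}$. By (F2),

$$E[e^{\beta f(G)}]\le e^{\beta^2/2-\beta L}. \tag{B.2}$$

**Step 3.** Let $Q(z)$ be the $\Phi(z)$-quantile of $f(G)$, so that $f(G)$ has the law of $Q(Z)$. The epigraph of $Q$ is $\{(z,x):\iota(\{f\le x\})\ge z\}$, which is convex by the first part of (F1). The second part gives $Q(z+s)\le Q(z)+s$ for $s\ge0$. So $Q$ is convex, nondecreasing, and 1-Lipschitz.

Fix $z$, and let $y\mapsto c+py$ be a supporting line of $Q$ at $z$. Then $p\in[0,1]$ and $Q(Z)\ge c+pZ$. Substituting in (B.2) and (B.1) gives

$$\beta c+\frac{\beta^2p^2}2\le\frac{\beta^2}2-\beta L,\qquad\beta L\le-\beta c+\frac{\beta^2p^2}2.$$

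Hence $c+L\le\frac\beta2\min(1-p^2,p^2)$. It follows that $Q(z)+L=pz+c+L\le\omega_\beta(z)$, which proves (i). ∎

**Lemma B.2.** *For $t\ge t_0$ and all $w\in\mathbb R$,*

$$\Pr(\omega_t(Z)>t+w)\le\bar\Phi(t)+\frac{\varphi(t)}{2t}\big(e^{-2tw}-1\big).$$

*Proof.* Write $\omega=\omega_t$. Since $t\ge1$, the Mills ratio bound gives

$$\bar\Phi(t)\ge\frac{t\varphi(t)}{1+t^2}\ge\frac{\varphi(t)}{2t}. \tag{B.3}$$

Suppose first that $w<-t$. By (B.3), the right side of the claim is at least $e^{3t^2/2}/(2t\sqrt{2\pi})$. This is increasing for $t\ge1$, and at $t_0$ it equals $4/(t_0\sqrt{2\pi})>1$.

If $w\ge-t$, write $t+w=\omega(z)$ with $z\ge-t/\sqrt8$. The left side is $\bar\Phi(z)$, so we must show that

$$\Upsilon(z):=\bar\Phi(t)+\frac{\varphi(t)}{2t}\big(e^{-2t(\omega(z)-t)}-1\big)-\bar\Phi(z)\ge0.$$

We have $\Upsilon(t)=0$ and $\Upsilon'(z)=\varphi(z)(1-e^{\chi(z)})$, where

$$\chi(z):=\log\omega'(z)+\frac{z^2-t^2}2-2t(\omega(z)-t)$$

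is continuous on $(-t/\sqrt8,\infty)$. Consider the three pieces of (A.1).

- On $[t/\sqrt2,t]$, $\chi(z)=\log(z/t)+(t^2-z^2)/2$ is concave. Its endpoint values are $t^2/4-(\log2)/2\ge0$ and $0$. So $\chi\ge0$ there.
- On $(-t/\sqrt8,t/\sqrt2)$, $\chi'(z)=z-\sqrt2\,t<0$. So $\chi\ge\chi(t/\sqrt2)\ge0$ there.
- On $[t,\infty)$, $\chi(z)=(z-t)(z-3t)/2$.

By the first two items, $\Upsilon$ is nonincreasing on $[-t/\sqrt8,t]$, and hence nonnegative there. By the third, $\Upsilon$ increases on $[t,3t]$ and then decreases to $\bar\Phi(t)-\varphi(t)/(2t)$. This limit is nonnegative by (B.3). ∎

The next lemma removes normality, by the smoothing and replacement argument of Chatterjee (2005).

**Lemma B.3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $\mathbb R^K$ with coordinate variances at most one, divided into $r\ge3$ equal subsamples. For $b\in\mathbb R^K$, let $F(x):=\max_k(x_k+b_k)$ and*

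$$\Psi:=F(\sqrt n\,\bar\xi_n)-\frac1r\sum_jF\Big(\sqrt{\tfrac n{r-1}}\,(\bar\xi^{(j)}-\bar\xi_n)\Big).$$

*For $t\ge t_0$ and $\varepsilon,\delta\in(0,1]$, and with $C$ depending only on $r$,*

$$\Pr(\Psi>t+3\varepsilon)\le\bar\Phi(t)+\frac{C(\log2K)^{1+\delta}}{\varepsilon^{2+\delta}n^{\delta/2}}\Big(E\|\xi_1\|_\infty^{2+\delta}+(\log2K)^{1+\delta/2}\Big).$$

*Proof.* Put $\nu:=\log(2K)/\varepsilon$ and $F_\nu(x):=\nu^{-1}\log\sum_ke^{\nu(x_k+b_k)}$. Then $0\le F_\nu-F\le\varepsilon$. The statistic $\Psi_\nu$ built from $F_\nu$ therefore satisfies $|\Psi_\nu-\Psi|\le\varepsilon$. For $l=1,2,3$, the $l$th derivative of $F_\nu$ in direction $y$ is bounded by $C\nu^{l-1}\|y\|_\infty^l$.

Choose a smooth function $k$ with $1\{x>t+2\varepsilon\}\le k(x)\le1\{x>t+\varepsilon\}$ and $|k^{(l)}|\le C\varepsilon^{-l}$ for $l\le3$. Each $\xi_i$ enters each argument of $F_\nu$ with a coefficient of size at most $\sqrt{r/n}$. Let $y_i:=\|\xi_i\|_\infty/\sqrt n$. The second-order Taylor expansion of $k(\Psi_\nu)$ in $\xi_i$ around zero has remainder at most

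$$C\varepsilon^{-1}\min(\nu y_i^2,\nu^2y_i^3)\le C\varepsilon^{-1}\nu^{1+\delta}y_i^{2+\delta}.$$

Replace the $\xi_i$, one at a time, by independent centered Gaussian vectors $\tilde\xi_i$ with the same covariance. The terms up to second order have equal expectations, and $E\|\tilde\xi_i\|_\infty^{2+\delta}\le C(\log2K)^{1+\delta/2}$. Summing over $i$, the total change in $E[k(\Psi_\nu)]$ is at most the stated error term.

Before the replacement, $\Pr(\Psi>t+3\varepsilon)\le E[k(\Psi_\nu)]$. After it, $E[k(\Psi_\nu)]\le\Pr(\Psi>t)$. The Gaussian vectors are images of standard normal vectors under a matrix $A$ whose rows have norm at most one. Theorem 3.1(i), applied to $f(z)=F(Az)$, bounds the last probability by $\bar\Phi(t)$. ∎

**Lemma B.4.** *Under Assumptions 3.1 and 3.2(a):*

*(i) $\sup_{n,P}E_P[N_n]<\infty$.*

*(ii) $\lim_{\rho\to0}\limsup_n\sup_PE_P[\Omega_n(\rho)]=0$.*

*(iii) For each $\rho>0$, the indices can be partitioned into at most $K(\rho)$ cells of $d_P$-diameter less than $\rho$, where $K(\rho)<\infty$ does not depend on $P$.*

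*Under Assumptions 3.1 and 3.2(b), $E_P[N_n(\theta)]\le C\sqrt{\log2K_n}$ for all $\theta$ and $P$.*

*Proof.* The processes $v$ and $w^{(j)}$ are fixed linear combinations of the $r$ subsample empirical processes. It therefore suffices to bound a single empirical process. Assumption 3.1(iii) gives $\|\max_{i\le n}M(W_i)\|_2\le Cn^{1/(2+\delta)}=o(\sqrt n)$.

Part (i) follows from (F4) with $x=1$.

For (ii), apply (F4) with $x=\rho$ to the differences of elements of $\mathcal M_P$ at distance less than $\rho$. This class has envelope $2M\ge1$ and entropy integral at most $CJ$. The resulting bound is $CJ(\rho)+o(1)$, uniformly in $P$, and $J(\rho)\to0$ as $\rho\to0$.

For (iii), take any finite subset of $\mathcal M_P$ that is $\rho/3$-separated in $L_2(P)$. By the law of large numbers, it is $\rho/4$-separated under some empirical measure $Q$ with $\|M\|_{Q,2}\le2\|M\|_{P,2}$. Since $J(1)<\infty$, its size is bounded uniformly in $P$. A maximal such subset gives the partition.

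In case (b), symmetrization and the maximal inequality for Rademacher sums bound the expected maximum of the absolute empirical process over $K_n$ functions by $2\sqrt{2\log2K_n}\,\|M\|_{P,2}$. ∎
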